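# The black-box complexity of nearest neighbor search with landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the black-box model of Krauthgamer and Lee, an approximate nearest neighbor (ANN) in an $n$-point metric space $X$ can be found with $2^{O(\dim(X))}\log n$ calls to the distance oracle, and the factor $\log n$ is needed in general. We ask whether it is still needed when one may design the ambient space, by adding to $X$ "landmarks" whose distances to the query can also be evaluated.

It is not. After adding $(\log n)^{1+o(1)}$ landmarks to any $X$, a deterministic algorithm answers $(1+\varepsilon)$-ANN queries with $(2/\varepsilon)^{O(\dim(X))}$ calls, independently of $n$. The proof rests on an adaptive form of Assouad's embedding theorem that needs no snowflaking: in a doubling space, a bounded number of adaptively chosen Lipschitz measurements determine a point up to a constant times the unknown measurement error.

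We also prove two lower bounds, valid for every fixed approximation factor. A bounded number of calls can require $\Omega(\log n)$ landmarks. Even with unlimited landmarks, any bound on the number of calls that is independent of $n$ requires $2^{\Omega(\dim(X))}$ *rounds* of adaptivity in the worst case.

## 1 Introduction

**Counting distance computations.** In nearest neighbor search, one preprocesses an $n$-point metric space $(X,d)$ in order to find, for a query $q$, a point of $X$ close to $q$. A point $y$ is a *$c$-ANN* of $q$ if $d(q,y)\le c\cdot d(q,X)$. Krauthgamer and Lee [KL05] studied the black-box model, in which $q$ is constrained only by the triangle inequality and is accessed only through *calls* to $d(q,\cdot)$. For fixed $\varepsilon<2/5$, they showed that the number of calls needed for $(1+\varepsilon)$-ANN on any space $X$ lies between
$$2^{\Omega(\dim(X))}\qquad\text{and}\qquad 2^{O(\dim(X))}\log n,$$
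where $\dim(X)$ is the doubling dimension.

Later data structures improved the space, the preprocessing and the dependence on $\varepsilon$, or took a simpler form [HM06, CG06, GHSV26]. All of their bounds retain the factor $\log n$. So does the bound of Kerber and Nigmetov [KN19], who charge only for calls. So do the bounds of [HK13, AMVX26], where queries come from a given doubling space and auxiliary points of that space may be stored. A constant number of calls has been observed in experiments [Vid86], and proved on average under distributional assumptions [FLL93]. In the worst case, however, the logarithm is necessary. If $X$ is an ultrametric on the leaves of a complete binary tree and $q$ is a random leaf, a call reveals only the depth of a common ancestor, which carries $O(1)$ bits on average.

**Designing the ambient space.** An example in [KL05, Lemma 2.5] shows that a space can become easier when points are added to it. With $\log n$ well-placed extra points, 3-ANN on the uniform metric takes $O(\log n)$ calls instead of $\Omega(n)$. There, the example marks the limits of a lower bound. We read it as a design problem: *how easy can a given metric space be made by adding points to it?*

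An *extension* of $X$ is a metric space $Y$ that contains $X$ isometrically. The points of $Y\setminus X$ are *landmarks*, and the query may now be any point consistent with the triangle inequality on $Y$.

**Theorem 1.1.** *Every $n$-point metric space $X$ has an extension $Y$, with $|Y\setminus X|\le(\log n)^{1+o(1)}$ and $\dim(Y)=O(\dim(X))$, in which $(1+\varepsilon)$-ANN queries can be answered deterministically with $(2/\varepsilon)^{O(\dim(X))}$ calls, for every $0<\varepsilon\le1$.*

The algorithm finds an approximate nearest neighbor both in $X$ and in $Y$. The lower bound of [KL05, Theorem 2.1] applies to every finite extension of $X$. Hence, for fixed $\varepsilon<2/5$ and *every* $X$, the complexity of the best extension is $2^{\Theta(\dim(X))}$, with no dependence on $n$.

The theorem counts calls; the running time still has a factor $\log n$. The landmarks are designed for $X$, and we do not claim that they can be found inside a prescribed host space.

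**Adaptive embeddings.** A landmark lets us evaluate one 1-Lipschitz function at the nearest neighbor of $q$, with an error of at most $d(q,X)$. This leads to the following notion.

A *locator* of depth $T$ for $X$ is a strategy that, for $t=1,\dots,T$, chooses a 1-Lipschitz function $f_t:X\to\mathbb R$ and receives a real number $v_t$. The choice of $f_t$ may depend on $v_1,\dots,v_{t-1}$. At the end it outputs a point $y\in X$. It has *distortion* $C$ if, whatever the answers,
$$d(x,y)\le C\max_{t\le T}|f_t(x)-v_t|\qquad\text{for all }x\in X.$$

Up to a factor 2 in the distortion, a non-adaptive locator is the same as an embedding into $\ell_\infty^T$. Doubling spaces need not embed with bounded distortion in bounded dimension [Sem96, LP01, Laa02]. They do so after $d$ is replaced by the "snowflake" $d^{1-\delta}$ [Ass83, NN12]. We show that adaptivity can take the place of snowflaking. Write $\lambda(X)=2^{\dim(X)}$ for the doubling constant.

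**Theorem 1.2.** *Every finite metric space $X$ has a locator of depth $\lambda(X)^{12}+1$ and distortion $512$. Conversely, if $X$ has a locator of depth $T$ and distortion $C$, then $\lambda(X)\le(4C+2)^T$.*

The closest earlier work we know is in information-based complexity. Krieg, Novak and Ullrich [KNU24] recover a vector in $\mathbb R^m$ to any prescribed precision from $O(\log m)$ exact adaptive Lipschitz measurements. With Plaskota [KNPU25], they bound the recovery error in terms of entropy numbers when the noise level is known. In our setting a known noise level $\delta$ would make the problem easy, since one could apply Assouad's theorem to the metric $\sqrt{\delta d}$ on a $\delta$-net. A locator must succeed at all noise levels at once.

**The limits of landmarks.** For coarse approximations the lower bound of [KL05] fails, and their example needs only $O(\dim(X))$ calls. One might therefore hope to replace the exponential in Theorem 1.1 by a polynomial, or at least to make the calls in a few parallel rounds. Neither is possible, and the number of landmarks is nearly optimal as well.

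**Theorem 1.3.** *Fix any $c\ge1$. The following hold for randomized $c$-ANN algorithms.*

*(a) For all $D\ge 20$ and $w\ge1$, there is a finite $X$ with $\dim(X)\le D$ such that, in every extension of $X$, an algorithm making $w$ calls per round needs $2^{\Omega(D)}$ rounds.*

*(b) For every $m$, there are arbitrarily large $n$-point spaces of dimension at most $20$ on which answering with $m$ calls requires $\Omega_{c,m}(\log n)$ landmarks.*

### 1.1 Techniques

Theorem 1.3 follows from Theorems 2.1 and 2.4. Theorem 1.2 is proved in Section 3.1, and Theorem 1.1 is contained in Theorem 3.1.

**Upper bounds.** Earlier algorithms shrink the region that may contain the answer. Our locator instead removes candidates at every location and scale simultaneously. We construct a single Lipschitz function that varies by $\Omega(r)$ on the candidates *near* any two candidates at distance about $r$. It need not separate those two points, which is how it avoids the obstructions to embedding. Whatever value is returned, some candidate near the pair is eliminated, together with a ball of radius $\Omega(r)$ around it. By packing, the pair cannot survive more than $2^{O(\dim(X))}$ steps. The requirement on the function is reminiscent of the Lipschitz light maps of Cheeger and Kleiner [CK13], though it places no restriction on the components of level sets.

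This locator draws its functions from a very large list. To shorten the list, we first narrow down the location and scale of the query, using the embedding of Abraham, Bartal and Neiman [ABN08] twice. We then let the remaining local problems share landmarks. The sharing step is in the spirit of the embeddings of doubling metrics into $\ell_\infty^{O(\log n)}$ [GKL03, Nei16].

**Lower bounds.** In a Laakso graph, every Lipschitz function nearly identifies some pairs of points [LP01, Laa02]. We use a martingale form of this well-known differentiation argument, applied to recursive edge substitution as in [LR10]. It gives, for a graph $Z$, a larger graph in which every Lipschitz function is nearly constant on a random copy of *all* of $Z$. Each iteration of this construction defeats one more round.

The difficulty is the dimension. If each iteration multiplied the doubling constant by a fixed factor, we would obtain only $\Omega(\dim(X))$ rounds. We control the doubling constant by a polynomial in a combinatorial parameter that increases by just 3 per iteration.

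### 1.2 Preliminaries

**Metric spaces.** We assume $|X|\ge2$. Balls $B(x,r)$ are open, $B_S(x,r)=S\cap B(x,r)$, and logarithms are to base 2. We write $\operatorname{osc}(f,S)=\max_Sf-\min_Sf$. A set is *$s$-separated* if its pairwise distances are at least $s$.

Order $X$ so that each point is as far as possible from the set of its predecessors. Let $N_s$ consist of the first point and all points at distance at least $s$ from their predecessors. These *nets* are nested, $N_s$ is $s$-separated, and every point of $X$ is at distance less than $s$ from $N_s$.

**The doubling dimension.** The constant $\lambda=\lambda(X)$ is the smallest integer such that, for all $r$, each ball of radius $r$ is covered by $\lambda$ balls of radius $r/2$. We set $\dim(X)=\log\lambda\ge1$. Subsets of $X$ have doubling constant at most $\lambda^2$. Iterating the definition gives the *packing bound*: an $s$-separated subset of a ball of radius $R\ge s$ has at most $\lambda^{\lceil\log(2R/s)\rceil}$ points.

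**Landmarks and Lipschitz functions.** A query against $Y$ is a 1-Lipschitz function $d(q,\cdot)$ on $Y$ with $d(q,y)+d(q,y')\ge d(y,y')$ for all $y,y'$. The next lemma is a form of the standard fact that a Lipschitz function plus a large constant is a distance function.

**Lemma 1.4.** *Given 1-Lipschitz functions $g_1,\dots,g_M$ on $X$, there is an extension $Y=X\cup\{z_1,\dots,z_M\}$ with $\dim(Y)=O(\dim(X))$ such that the call $d(q,z_i)$ yields a number $v$ with $|v-g_i(x)|\le d(q,x)$ for all $x\in X$. Moreover, one call finds a 3-ANN of $q$ in $\{z_1,\dots,z_M\}$.*

*Proof.* Let $\Delta=\operatorname{diam}(X)$ and shift each $g_i$ so that its values lie in $[0,\Delta]$. Put $d(z_i,x)=M\Delta+g_i(x)$ and $d(z_i,z_j)=|i-j|\Delta$. The triangle inequality holds because
$$|g_i(x)-g_i(x')|\le d(x,x')\le 2M\Delta,\qquad |g_i(x)-g_j(x)|\le d(z_i,z_j)\le2M\Delta .$$
As $Y$ is the union of $X$ and a subset of a line, $\lambda(Y)\le\lambda^2+O(1)$. Take $v=d(q,z_i)-M\Delta$.

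For the last claim, return the $z_j$ for which $(j-1)\Delta$ is closest to $d(q,z_1)$. It lies within $2d(q,z_i)$ of $z_i$, for every $i$. □

**Refining an answer.** We use the following version of the navigating nets of [KL04].

**Lemma 1.5.** *Given an $A$-ANN of $q$ in $X$, where $A\ge 2$, one can find a $(1+\varepsilon)$-ANN with $2^{O(\dim(X))}\log A+(2/\varepsilon)^{O(\dim(X))}$ calls and no landmarks.*

*Proof.* Let $\rho=d(q,X)$, let $y$ be the current point, and let $U=d(q,y)$. Stop if $U=0$. For $0<\delta\le1$, the set $N_{\delta U}\cap B(y,3U)$ has $(2/\delta)^{O(\dim(X))}$ points, one of which is within $\rho+\delta U$ of $q$. Move to its point closest to $q$. After $O(\log A)$ such steps with $\delta=1/4$ we have $U\le2\rho$. Finish with $\delta=\varepsilon/2$. □

## 2 Lower bounds

In this section the algorithm knows the extension $Y$ and has unlimited computational power. It *succeeds* if it outputs any $y\in Y$ with $d(q,y)\le c\cdot d(q,X)$. The bounds therefore apply both to search in $X$ and to search in $Y$.

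**Theorem 2.1.** *For all integers $m,w\ge1$ and every $c\ge1$, there is a finite metric space $X$ with $\lambda(X)\le(3m+2)^7$ and the following property. In every extension of $X$, every randomized algorithm making $m$ rounds of $w$ calls each has success probability at most $3/5$ on some query.*

Taking $m=\lfloor(2^{D/7}-2)/3\rfloor$ gives Theorem 1.3(a). Our spaces are unweighted graphs with the shortest-path metric, and they carry the following structure.

**Tilings.** Consider partitions of the vertices of a connected graph $Z$ at levels $j=0,\dots,h$, where $h\ge1$. Each partition refines the next, level 0 consists of singletons, and level $h$ has one part. The parts at level $j$ are *$j$-cells*. Cells at different levels count as distinct, even when they are equal as sets.

The *children* of a $j$-cell are the $(j-1)$-cells inside it. A *$j$-bridge* is an edge joining two different $j$-cells. An edge leaving a cell $Q$ *starts* at its endpoint in $Q$, and $d_Q$ denotes distance in the subgraph induced on $Q$. The partitions form a *$k$-tiling of height $h$* if the following hold.

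- **(C1)** Every $j$-cell $Q$ has $d_Q$-diameter at most $2(2^j-1)$.
- **(C2)** Every cell has at most $k$ children, and at most $k$ edges leave it.
- **(C3)** For $j\ge1$, every $j$-bridge is *clear* at one of its endpoints $u$. This means that every other edge leaving the $j$-cell $Q$ of $u$ starts at $d_Q$-distance at least $2^{j-1}$ from $u$.

**Suspension and substitution.** Given a tiled graph $Z$, we build its *suspension* $\Sigma Z$. For each cell $Q$ of level at least 1, add two vertices $Q^+$ and $Q^-$. For a 0-cell $Q=\{z\}$, put $Q^\pm=z$. For every child $P$ of a $j$-cell $Q$, join $P^+$ to $Q^+$, and $P^-$ to $Q^-$, by new paths of length $2^{j-1}$. This attaches to $Z$ two trees whose leaves are the vertices of $Z$. Their roots are the *north* and *south poles*.

Let $G_0$ be a single edge. To obtain $G_{i+1}$, orient the edges of $G_i$ arbitrarily, and replace each edge $uv$ by a copy of $\Sigma Z$, with an edge from $u$ to the south pole and an edge from the north pole to $v$. We write $G_i(Z)$ when $Z$ needs to be specified. The following lemma is verified in Appendix A.

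**Lemma 2.2.** *Let $Z$ have a $k$-tiling, where $k\ge2$. Then (i) $\lambda(Z)\le k^7$; (ii) $Z$ is isometrically embedded in $\Sigma Z$; and (iii) every $G_i(Z)$ has a $(k+3)$-tiling.*

Put $L=2^{h+1}$. When $uv$ is replaced, each vertex $z$ of the new copy of $Z$ is the midpoint of a path $\gamma_z$ of length $L$ from $u$ to $v$ through the two trees. No path from $u$ to $v$ is shorter. Thus substitution multiplies the distances between old vertices by $L$, and each copy of $\Sigma Z$ is isometrically embedded. Consequently, for $i<K$, every edge $e$ of $G_i$ gives a copy $Z_e\subseteq G_K$ of the metric of $Z$, scaled by $L^{K-i-1}$.

**Lemma 2.3 (Flat copies).** *There is a distribution on the copies $Z_e\subseteq G_K$ such that, for every 1-Lipschitz $f:G_K\to\mathbb R$ and every $\theta>0$, the random copy and its scale factor $s$ satisfy*
$$\Pr\big[\operatorname{osc}(f,Z_e)>\theta s\big]\le\frac{4L^2|Z|^2}{\theta^2K}.$$

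*Proof.* Let $e_0$ be the edge of $G_0$, with either direction. Given a directed edge $e_i=(u,v)$ of $G_i$, choose $z\in Z_{e_i}$ uniformly, and let $e_{i+1}$ be a uniformly random edge of $\gamma_z$, directed from $u$ towards $v$. The random copy is $Z_{e_i}$, where $i$ is uniform in $\{0,\dots,K-1\}$.

For a directed edge $e=(u,v)$ of any $G_i$, let $\sigma(e)=(f(v)-f(u))/d(u,v)\in[-1,1]$, where $d$ is the metric of $G_K$. The average of $\sigma$ along each $\gamma_z$ is $\sigma(e_i)$, so $\sigma(e_0),\dots,\sigma(e_K)$ is a martingale. Its conditional variances $V_i=\mathbb E[(\sigma(e_{i+1})-\sigma(e_i))^2\mid e_i]$ therefore satisfy $\sum_{i<K}\mathbb EV_i\le1$.

Fix $e_i=(u,v)$ and $s=L^{K-i-1}$. Summing along the first half of $\gamma_z$, and then using Cauchy–Schwarz, gives
$$\Big|f(z)-f(u)-\tfrac L2s\,\sigma(e_i)\Big|\le s\sum_{e\in\gamma_z}|\sigma(e)-\sigma(e_i)|\le sL|Z|\sqrt{V_i}$$
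for every $z\in Z_{e_i}$. Hence $\mathbb E[(\operatorname{osc}(f,Z_{e_i})/s)^2]\le4L^2|Z|^2/K$, and Markov's inequality applies. □

*Proof of Theorem 2.1.* Let $\theta=1/(4c(m+1))$. Let $Z_0$ be a single edge, which has a 2-tiling. For $t=1,\dots,m$, let $Z_t=G_{K_t}(Z_{t-1})$, with $K_t$ so large that the bound in Lemma 2.3 is at most $1/(10mw)$. Put $X=Z_m$. By Lemma 2.2, $X$ has a $(3m+2)$-tiling, so $\lambda(X)\le(3m+2)^7$.

Draw a random chain $X=X_0\supset X_1\supset\dots\supset X_m$ by applying Lemma 2.3 inside each set in turn. Then $X_t$ is a copy of $Z_{m-t}$ scaled by some $s_t$, where $1=s_0\le s_1\le\dots\le s_m$. The set $X_m$ consists of two points at distance $s_m$. Choose one of them, $x^*$, uniformly, and put $X_{m+1}=\{x^*\}$.

Let $Y$ be any extension. For $1\le t\le m+1$ and $y\in Y$, define
$$\rho_t=\theta(s_0+\dots+s_{t-1}),\qquad D_t(y)=\min_{1\le\tau\le t}\Big(\rho_\tau+\max_{x\in X_\tau}d(x,y)\Big).$$
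The query is $d(q,\cdot)=D_{m+1}$. It is legal, since it is 1-Lipschitz and exceeds $d(x^*,\cdot)$. Also $d(q,x^*)\le\rho_{m+1}\le s_m/(4c)$. So a successful output lies within $s_m/4$ of $x^*$, and thus identifies $x^*$ within $X_m$.

For $t\le m$ we have
$$\operatorname{osc}(d(\cdot,y),X_t)\le\theta s_t\quad\Longrightarrow\quad d(q,y)=D_t(y).\tag{1}$$
Indeed, passing from $t$ to any $\tau>t$ then lowers the maximum by at most $\theta s_t$, while $\rho_\tau\ge\rho_t+\theta s_t$.

Fix the algorithm's coins, and let it behave arbitrarily on inconsistent answers. Consider the simulated run in which the calls of round $t$ are answered by $D_t$. The points asked in round $t$ are determined before $X_t$ is drawn. By Lemma 2.3, each violates the hypothesis of (1) with probability at most $1/(10mw)$. The simulated and true runs therefore coincide with probability at least $9/10$.

The simulated output does not depend on the choice of $x^*$ within $X_m$, so it is successful with probability at most $1/2$. The true run thus succeeds with probability at most $3/5$. Averaging over the coins completes the proof. □

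### 2.1 The number of landmarks

With few landmarks, a single copy of $Z$ can be flat for all of them. We choose $Z$ so that the points of $X$ are of little help on that copy either.

**Theorem 2.4.** *For all $m,c\ge1$ there are $\kappa>0$ and arbitrarily large $n$-point spaces $X$, with $\lambda(X)\le6^7$, such that the following holds. In every extension with at most $\kappa\log n$ landmarks, every randomized algorithm making $m$ calls has success probability at most $3/5$ on some query.*

*Proof.* Choose $h$ with $(h+1)^m\le2^{h-1}$. Let $Z$ be the complete binary tree of depth $h$, with each edge in the $j$th layer from the leaves subdivided into $2^{j-1}$ edges. As $j$-cells, take the connected components of the sets of vertices whose height above the leaves lies in $[a2^j,(a+1)2^j-1]$, for $a=0,1,\dots$. Such a cell is either a full subtree of height $2^j-1$, or a vertex with at most two descending paths of length $2^j-1$. This is a 3-tiling, with every bridge clear at its lower end.

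Put $X=G_K(Z)$. Then $\lambda(X)\le6^7$ and $\log n=O_h(K)$. Draw a copy $Z_e\subseteq G_{i+1}$, with scale factor $s$, from Lemma 2.3. Let $\Lambda$ be its set of $2^h$ leaves, and choose $x^*\in\Lambda$ uniformly. With $\theta=1/(4c)$, set
$$d(q,y)=\min\Big\{\theta s+\max_{x\in\Lambda}d(x,y),\ \ 2\theta s+d(x^*,y)\Big\}.$$
As before, the query is legal and a successful output identifies $x^*$ within $\Lambda$.

Suppose there are at most $\theta^2K/(40L^2|Z|^2)$ landmarks. With probability at least $9/10$, every landmark $y$ has $\operatorname{osc}(d(\cdot,y),\Lambda)\le\theta s$. Fix such a copy. The answers at landmarks then do not depend on $x^*$.

Now consider $y\in X$. It belongs to the subgraph that replaces some edge $uv$ of $G_{i+1}$, so $d(x^*,y)$ is determined by $d(x^*,u)$ and $d(x^*,v)$. The automorphisms of the rooted tree $Z_e$ preserve its tiling. They therefore act on its suspension, and on $G_{i+1}$ by fixing everything else.

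Every edge of $G_{i+1}$ is fixed pointwise by the stabilizer of some leaf $\ell$. Indeed, this stabilizer fixes the path from the root to $\ell$, and fixes $\gamma_z$ for each $z$ on that path. The stabilizer has $h+1$ orbits on $\Lambda$, so $d(q,y)$ takes at most $h+1$ values as $x^*$ varies.

With its coins fixed, the algorithm thus has at most $(h+1)^m$ possible outputs, and succeeds with conditional probability at most $1/2$. Its overall success probability is at most $3/5$. □

## 3 Efficient algorithms

We first construct the locator of Theorem 1.2 (Section 3.1), and then implement it with few landmarks (Section 3.2). The outcome is the following.

**Theorem 3.1.** *Every $n$-point metric space $X$ has an extension $Y$ with at most $(\log n)^{1+o(1)}$ landmarks and $\dim(Y)=O(\dim(X))$, and a data structure of size $\operatorname{poly}(n)$, with the following property. Given $q$ and $0<\varepsilon\le1$, it deterministically finds a $(1+\varepsilon)$-ANN of $q$ in $X$, and one in $Y$, using $(2/\varepsilon)^{O(\dim(X))}$ calls and time $(2/\varepsilon)^{O(\dim(X))}\log n$.*

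### 3.1 The locator

Let $\Gamma=\{8^j:j\in\mathbb Z\}$. Since the measurement error is unknown, each scale $r\in\Gamma$ has its own set $S_r$ of candidates. The main lemma treats all these sets with one function.

**Lemma 3.2 (Nowhere-flat functions).** *Let $X$ be a finite metric space, and let the sets $S_r\subseteq X$, $r\in\Gamma$, satisfy $S_r\subseteq S_{8r}$. There is a 1-Lipschitz $f:X\to\mathbb R$ such that, whenever $a,b\in S_r$ and $2r\le d(a,b)<16r$,*
$$\operatorname{osc}\big(f,B_{S_r}(a,48r)\big)\ge r/8 .$$

*Proof.* For such a pair, call $b$ a *partner* of $a$ at scale $r$. We may assume that some pair exists. Let $\Gamma_0$ be a finite interval of $\Gamma$ containing every scale at which there is one.

Going down through $\Gamma_0$, we construct functions $F_r:S_r\to\mathbb R$ satisfying
$$|F_r(x)-F_r(y)|\le\max\{d(x,y),\ 2d(x,y)-r\}\quad\text{for }x,y\in S_r,\tag{2}$$
$$F_{8r}\le F_r\le F_{8r}+\tfrac32r\quad\text{on }S_r,\tag{3}$$
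$$\operatorname{osc}\big(F_r,B_{S_r}(a,48r)\big)\ge r/2\quad\text{if $a$ has a partner at scale }r.\tag{4}$$
We start from the zero function at scale $8\max\Gamma_0$.

*The construction.* Let $F$ be the restriction of $F_{8r}$ to $S_r$. Call $a\in S_r$ *flat* if it has a partner at scale $r$ and $|F-F(a)|\le r/2$ on $B_{S_r}(a,16r)$. Let $P$ be a maximal $32r$-separated set of flat points. The balls $B_{S_r}(p,16r)$, $p\in P$, are disjoint. On each of them put
$$F_r(x)=\max\{F(x),\ F(p)+r-d(p,x)\},$$
and elsewhere put $F_r=F$. Flatness gives (3). It also shows that $F_r(x)>F(x)$ only if $d(p,x)<\frac32r$.

*Proof of (2).* By symmetry it suffices to bound $F_r(x)-F_r(y)$. If $F_r(x)=F(x)$, the bound follows from (2) at scale $8r$. Otherwise $F_r(x)=F(p)+r-d(p,x)$ for some $p\in P$ with $d(p,x)<\frac32r$. If $d(x,y)\le3r$, then $y\in B(p,16r)$, so
$$F_r(y)\ge F(p)+r-d(p,y)\ge F_r(x)-d(x,y).$$
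If $d(x,y)>3r$, then
$$F_r(x)-F_r(y)\le\max\{d(x,y),\,2d(x,y)-8r\}+\tfrac32r\le2d(x,y)-r .$$

*Proof of (4).* Suppose first that $d(a,p)<32r$ for some $p\in P$, and let $b$ be a partner of $p$. Both $p$ and $b$ lie in $B_{S_r}(a,48r)$. We have $F_r(p)=F(p)+r$ and $F_r(b)\le F(p)+r/2$, as required.

If there is no such $p$, then $a$ is not flat, by the maximality of $P$. Moreover $B_{S_r}(a,16r)$ misses all the modified balls. So $F_r=F$ there, and its oscillation exceeds $r/2$.

*Combining the scales.* Define a 2-Lipschitz function on all of $X$ by
$$G(x)=\min_{r'\in\Gamma_0,\ y\in S_{r'}}\big(F_{r'}(y)+r'/4+2d(x,y)\big).$$
We claim that $F_r\le G\le F_r+r/4$ on $S_r$, for each $r\in\Gamma_0$. The upper bound comes from the term $(r',y)=(r,x)$. For the lower bound, fix $x\in S_r$ and any term $(r',y)$. If $r'\le r$, then $y\in S_r$, and (3) and (2) give $F_{r'}(y)\ge F_r(y)\ge F_r(x)-2d(x,y)$. If $r'>r$, then $x\in S_{r'}$, and
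$$F_{r'}(y)+2d(x,y)\ge F_{r'}(x)\ge F_r(x)-\tfrac32\big(\tfrac{r'}8+\tfrac{r'}{64}+\cdots\big)\ge F_r(x)-\tfrac{r'}4 .$$
This proves the claim. By (4), $G$ has oscillation at least $r/4$ on each relevant ball. Take $f=G/2$. □

*Proof of Theorem 1.2.* Let $T=\lambda^{12}+1$. After $t$ answers, the discrepancy of a point $x$ is $E_t(x)=\max_{\tau\le t}|f_\tau(x)-v_\tau|$, with $E_0=0$. Each $E_t$ is 1-Lipschitz. At step $t$, the locator chooses $f_t$ by applying Lemma 3.2 to the sets
$$S_r^t=\{x\in X:E_{t-1}(x)\le r/32\}.$$
It outputs a point $y$ minimizing $E_T$.

Let $x\ne y$, and choose $r\in\Gamma$ with $2r\le d(x,y)<16r$. Suppose that $E_T(x)\le r/32$. Then also $E_T(y)\le r/32$, so $x,y\in S^t_r$ for every $t\le T$. By Lemma 3.2, $f_t$ has oscillation at least $r/8$ on $S_r^t\cap B(x,48r)$. Whatever $v_t$ is, there is therefore a point $u_t\in B(x,48r)$ with
$$E_{t-1}(u_t)\le r/32\qquad\text{and}\qquad E_t(u_t)\ge r/16 .$$
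For $t<t'$, the function $E_{t'-1}$ is at least $r/16$ at $u_t$ and at most $r/32$ at $u_{t'}$. Hence $d(u_t,u_{t'})\ge r/32$. The packing bound gives $T\le\lambda^{\lceil\log3072\rceil}=\lambda^{12}$, a contradiction. We conclude that $E_T(x)>r/32>d(x,y)/512$.

For the converse, fix a ball of radius $R$. For each $x$ in it, answer the locator by rounding $f_t(x)$ to the nearest multiple of $R/(2C)$. Each answer has at most $4C+2$ possible values, and the output lies within $R/4$ of $x$. So $(4C+2)^T$ balls of radius $R/2$ cover the ball. □

We may replace each answer $v_t$ by the nearest element of $f_t(X)$. This at most doubles $|f_t(x)-v_t|$, for every $x$. The resulting locator has distortion 1024, and is a finite tree that uses at most $|X|^T$ functions in all. Together with Lemmas 1.4 and 1.5, it already achieves the number of calls in Theorem 3.1, though with too many landmarks.

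### 3.2 Few landmarks

We will run the locator only on very small sets. Let $A\ge2$ be a power of 2. For $R$ an integer power of 2 and $p\in N_R$, the *$A$-patch* with center $p$ and scale $R$ is
$$W=N_{R/A}\cap B(p,4R).$$
Patches are indexed by $(p,R)$, and we discard those that consist of a single point. Each patch has $A^{O(\dim(X))}$ points. There are $O(n^3\log A)$ patches, since some distance in $X$ must lie in $[R/A,4R)$.

**Lemma 3.3 (Sharing).** *Suppose that a 1-Lipschitz function $f_W:W\to\mathbb R$ is given for each $A$-patch $W$. There is a family of $2^{O(\dim(X))}\log A\log n$ functions on $X$, each 3-Lipschitz, with the following property. For every patch $W$, of scale $R$, some member $g$ and some constant $c_W$ satisfy $|g-f_W-c_W|\le3R/A$ on $W$.*

*Proof.* Shift $f_W$ so that its minimum is 0, and extend it to $X$ by
$$\bar f_W(x)=\max\Big\{0,\ \max_{u\in W}\big(f_W(u)-d(u,x)\big)\Big\}.$$
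This function is 1-Lipschitz, takes values in $[0,8R]$, and vanishes outside $D_W=B(p,12R)$.

Color each net $N_R$ greedily with $2^{O(\dim(X))}$ colors so that each color class is $26R$-separated. The *type* of the patch $(p,R)$ consists of the color of $p$, the residue of $\log R$ modulo $\log(128A)$, and the integer $\lfloor\log|B(p,13R)|\rfloor$. We construct one function per type, so fix a type. Its patches of equal scale have disjoint sets $D_W$, and its distinct scales differ by a factor of at least $128A$.

Fix a patch $W=(p,R)$ and put $s=R/A$. Say that $W'=(p',R')$ is *below* $W$ if $R'<R$ and $D_{W'}$ meets $D_W$. In that case $R'\le s/128$ and $B(p',13R')\subseteq B(p,13R)$. By the last component of the type, the smaller ball contains more than half of the points of the larger one. So any two such smaller balls intersect. If $(p',R')$ is a patch of largest scale below $W$, it follows that
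$$D_{W''}\subseteq B(p',38R')\subseteq B(p',s/2)\qquad\text{for every $W''$ below }W.\tag{5}$$

We now make $\bar f_W$ constant near $p'$. Let $I=[\bar f_W(p')-s,\ \bar f_W(p')+s]$, and let $\varphi_W(x)$ be the length of $[0,\bar f_W(x)]\setminus I$. If no patch is below $W$, put $\varphi_W=\bar f_W$. Then $\varphi_W$ is 1-Lipschitz, takes values in $[0,8R]$, vanishes outside $D_W$, and is within $2s$ of $\bar f_W$. When $p'$ exists, $\varphi_W$ is constant on $B(p',s)$.

Let $g=\sum_W\varphi_W$, summed over the patches of our type. A point lies in at most one set $D_{W'}$ per scale. Hence, over the patches $W'$ of scale less than $R$ with $D_{W'}$ containing a given point,
$$\sum_{W'}\|\varphi_{W'}\|_\infty\le 2\cdot8\cdot\frac s{128}=\frac s8 .\tag{6}$$

Consider $g$ on $W$. Each term of larger scale is constant there: either it vanishes on $D_W$, or $W$ is below its patch and (5) applies. The other terms of scale $R$ vanish, and the smaller terms add up to at most $s/8$. So $g$ is within $3s$ of $f_W$ plus a constant.

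Finally, fix $x,y\in X$, and consider the patches with $x\in D_W$ and $\varphi_W(x)\ne\varphi_W(y)$. The one of largest scale, say $W$, contributes at most $d(x,y)$ to $|g(x)-g(y)|$. If there are others, they are below $W$. Then $x\in B(p',s/2)$ by (5), while $y\notin B(p',s)$, so $d(x,y)\ge s/2$. By (6), the others contribute at most $d(x,y)/4$ together. The same holds with $x$ and $y$ exchanged, so $g$ is 3-Lipschitz. □

**Lemma 3.4 (One stage).** *Suppose that every $A$-patch has a locator of depth at most $T$ and distortion $C\ge1$ that uses at most $M$ functions in all. Then $2^{O(\dim(X))}M\log A\log n$ landmarks suffice to turn an $A$-ANN in $X$ into an $18C$-ANN, with $T+1$ calls.*

*Proof.* For each $i\le M$, apply Lemma 3.3 to the $i$th functions of all the patches. For each resulting function $g$, use Lemma 1.4 to create a landmark for $g/3$.

Let $y$ be the given point, let $x^*$ be a nearest neighbor of $q$ in $X$, and put $\rho=d(q,x^*)$. Evaluate $U=d(q,y)\le A\rho$, and stop if $U=0$. Let $R$ be the power of 2 in $[U,2U)$, and take $p\in N_R$ with $d(p,y)<R$.

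Some $x'\in N_{R/A}$ is within $R/A<2\rho$ of $x^*$. It satisfies $d(q,x')\le3\rho$ and $d(p,x')<R+2U+R/A\le4R$. So $x'$ lies in the patch $W=(p,R)$. If $W$ is a single point, return it.

Otherwise run the locator of $W$. When it asks for a function $f$, the landmark of the corresponding $g$ gives a number $v$ with $|v-g(x')/3|\le3\rho$. We answer $3v-c_W$, which is within $9\rho+3R/A\le15\rho$ of $f(x')$. The output is therefore within $15C\rho$ of $x'$, and within $18C\rho$ of $q$. □

We need one published result. Abraham, Bartal and Neiman [ABN08] proved that every finite metric space $W$ embeds into Euclidean space of dimension $k=O(\dim(W))$ with distortion $O(\log^2|W|)$. Scale this embedding to be 1-Lipschitz, ask for its $k$ coordinates, and output a point whose image is an $O(1)$-ANN of the vector of answers. This is a non-adaptive locator of depth $k$ and distortion $O(\sqrt k\log^2|W|)=O(\log^3|W|)$. We call it the *coarse locator*.

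*Proof of Theorem 3.1.* Approximation factors are rounded up to powers of 2, and all landmarks are created by a single application of Lemma 1.4.

First run the coarse locator of $X$. With $O(\dim(X))\le O(\log n)$ landmarks and $O(\dim(X))$ calls, it gives an $A_1$-ANN, where $A_1=O(\log^3n)$. If $\lambda^{50}>\log\log n$, then $\log A_1=2^{O(\dim(X))}$, and Lemma 1.5 finishes the search. So assume that $\lambda^{50}\le\log\log n$.

Next apply Lemma 3.4 with the coarse locators of the $A_1$-patches. This takes $O(\dim(X))$ calls and $(\log\log n)^{O(1)}\log n$ landmarks. It gives an $A_2$-ANN, where
$$A_2=O\big((\dim(X)\log A_1)^3\big)=(\log\log n)^{O(1)}.$$

The $A_2$-patches have $2^{O((\log\log\log n)^2)}$ points and doubling constant at most $\lambda^2$. On each of them, the locator of Section 3.1 has distortion 1024 and depth $T\le\lambda^{24}+1\le\sqrt{\log\log n}+1$. The number of functions it uses is at most
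$$M=2^{O(T(\log\log\log n)^2)}=(\log n)^{o(1)} .$$
A second application of Lemma 3.4 now gives an $O(1)$-ANN, with $2^{O(\dim(X))}$ calls and $(\log n)^{1+o(1)}$ landmarks. Lemma 1.5 turns it into a $(1+\varepsilon)$-ANN in $X$. To search in $Y$, also apply Lemmas 1.4 and 1.5 to the line of landmarks, and return the better of the two answers.

It remains to bound time and space. The coarse locators are decoded, without any calls, by [KL05, Theorem 3.1]. That theorem finds an $O(1)$-ANN among $n'$ points of doubling dimension $O(k)$ in time $2^{O(k)}\log n'$ and space $O(n'^3)$. For each point of $X$ and each of the at most $n$ distinct nets, we store the net sorted by distance from that point. We also store the patches and their locator trees. All of this takes polynomial space. Each net, patch or branch of a tree is found by binary search in $O(\log n)$ time. □

Iterating the coarse stage gives a different trade-off.

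**Corollary 3.5.** *Every $n$-point metric space $X$ has an extension in which an $O(\dim(X)^6)$-ANN in $X$ can be found with $O(\dim(X)\log^*n)$ calls.*

*Proof.* Start with the coarse locator of $X$. Each application of Lemma 3.4 with coarse locators costs $O(\dim(X))$ calls, and replaces $A$ by $O((\dim(X)\log A)^3)$. This is $O(\log^6A)$ as long as $\log A\ge\dim(X)$. After $O(\log^*n)$ stages we have $\log A=O(\dim(X))$, and one more stage suffices. □

By Theorem 2.1, the factor $\log^*n$ cannot be removed without making the dependence on $\dim(X)$ exponential.

## A Tilings for the lower bound

*Proof of Lemma 2.2(i).* Balls of radius at most 1 are single points. For $r>1$, choose $j$ with $2^{j-2}<r\le2^{j-1}$. If $j>h$, repeat the top partition up to level $j$.

A shortest path of length less than $r$ contains at most two $j$-bridges. Otherwise, take three consecutive ones. The middle one is clear at one of its ends, and the subpath from that end to the neighboring bridge has length at least $2^{j-1}$.

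So a ball of radius $r$ meets at most $1+k+k^2\le k^3$ cells of level $j$. Each of these is a union of at most $k^4$ cells of level $\max\{j-4,0\}$, which have diameter less than $2^{j-3}<r/2$. Hence $\lambda(Z)\le k^7$. □

*Proof of Lemma 2.2(ii).* For a cell $Q$, let $\Sigma Q$ consist of $Q$ and the two subtrees rooted at $Q^\pm$. We show more generally that $d_{\Sigma Q}=d_Q$ on $Q$.

Consider a path inside one of the two trees between leaves $z,z'\in Q$. Let $P$ be the lowest cell containing both, say of level $j$. The path passes through $P^+$ or $P^-$, so its length is at least $2(2^j-1)$. By (C1), it can be replaced by a path inside $P\subseteq Q$ that is no longer. □

*Proof of Lemma 2.2(iii).* All degrees in every $G_i$ are at most $k+2$, because new vertices obey this bound and old vertices keep their degrees. The graph $G_0$ has a 2-tiling. Given a $(k+3)$-tiling of $G_i$, we construct one of $G_{i+1}$.

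**Levels $j\le h$.** Each old vertex forms a cell by itself. Within a copy of $\Sigma Z$, let the *altitude* of a vertex be its distance from $Z$. We use two kinds of $j$-cells there.

1. *The sets $\Sigma Q$, for the $j$-cells $Q$ of $Z$.* These cover the vertices of altitude at most $2^j-1$. Any two vertices of $\Sigma Q$ lie on a closed walk of length $4(2^j-1)$ through $Q^+$ and $Q^-$, which gives (C1). The edges leaving $\Sigma Q$ are those leaving $Q$ in $Z$, and one at each of $Q^\pm$. There are at most $k+2$ of them.

2. *The components of the slabs of altitudes $[a2^j,(a+1)2^j-1]$, for $a\ge1$.* The trees branch only at altitudes of the form $2^b-1$, and such an altitude can occur only at the top of a slab. So each component is a *spider*: a top vertex with at most $k$ descending legs of length $2^j-1$. This gives (C1). At most $k+1$ edges leave a spider, one upwards from its top and one downwards from the foot of each leg.

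The children of a spider are its upper half and the lower halves of its legs, at most $k+1$ in all. The children of $\Sigma Q$ are the sets $\Sigma P$ for the children $P$ of $Q$, and the two spiders with tops $Q^\pm$, at most $k+2$ in all. This proves (C2).

For (C3), let $j\ge1$. A $j$-bridge that is not an edge of a copy of $Z$ starts at the top of a spider or at some $Q^\pm$. This includes the edges joining poles to old vertices. It is clear there, since all other edges leaving that cell start at distance at least $2^j-1\ge2^{j-1}$. A bridge of $Z$ that was clear at $u\in Q$ remains so, because $d_{\Sigma Q}=d_Q$ on $Q$, and $Q^\pm$ are at distance $2^j-1$ from $u$.

**Levels $j+h+1$, for $j\ge0$.** For each $j$-cell $Q$ of $G_i$, let $\widehat Q$ consist of $Q$ and the copies of $\Sigma Z$ that replace edges whose tail is in $Q$. These are the cells of level $j+h+1$. Distances in $\widehat Q$ between vertices of $Q$ equal $L\,d_Q$, and every vertex of a copy is within $L-1$ of the tail. So the diameter of $\widehat Q$ is at most
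$$2L(2^j-1)+2(L-1)=2(2^{j+h+1}-1),$$
which is (C1).

If $j=0$, the children of $\widehat Q$ are one old vertex and at most $k+2$ copies of $\Sigma Z$. If $j\ge1$, they correspond to the children of $Q$. Each $j$-bridge of $G_i$ gives exactly one bridge at level $j+h+1$, namely the edge from the north pole of its copy to its head, and there are no others. This proves (C2).

If $j=0$, that bridge is clear at the north pole. Indeed, a path inside the cell from the pole to the start of another leaving edge passes through the tail, which is at distance $L-1\ge L/2$.

If $j\ge1$, suppose that the original bridge was clear at $u\in Q$. Each edge leaving $\widehat Q$ starts either at the vertex of $Q$ where its original started, or in a copy attached to the rest of $\widehat Q$ only at that vertex. The new bridge therefore starts at distance at least $L2^{j-1}=2^{j+h}$ from the start of every other edge leaving $\widehat Q$. This proves (C3). □
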